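# A Long-Time Analysis of Stochastic Descent: Cumulants and Statistical Queries

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study Stochastic Gradient Descent (SGD) over long times, on smooth non-convex landscapes whose gradient noise has non-degenerate covariance. The noise may be discrete, and none need be added. We prove that single-sample SGD is then a statistical query (SQ) algorithm. Once the learning rate $\eta$ is polynomially small in the landscape's parameters and in $\log T$, polynomially many statistical queries approximate the law of the $T$th iterate. So SQ lower bounds apply to SGD itself. We also prove that replacing the gradient noise by any noise with the same first $k\ge2$ moments changes the expected test loss by $O(\sqrt{\eta^kT})$, with no factor exponential in time. In particular, SGD follows its stochastic differential equation for $o(\eta^{-2})$ steps. A time-periodic landscape shows that the horizon $\eta^{-k}$ is sharp up to logarithms.

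## 1 Introduction

Theorists often replace SGD by something simpler. To predict its behavior, they use a stochastic differential equation (SDE), which keeps only the gradient's mean and covariance. To predict its failures, they use the SQ model, which keeps only approximate expectations. Neither replacement is known to be valid for long runs on general non-convex landscapes. The SDE's error bounds grow exponentially with time, and on specially built networks SGD learns parities, which efficient SQ algorithms cannot do.

Tenka [2020] expands SGD's expected test loss as a sum of diagrams and asks whether non-Gaussian noise matters. Each diagram is a product of expectations over single data points. Thus, wherever the expansion may be truncated, SGD depends on its data only through quantities that statistical queries can measure. But the expansion is valid only near initialization. We show that its one-step version stays accurate along the entire run, and we use this to justify both replacements.

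### 1.1 Example of how long SGD takes to notice skew

**Main Idea** (Informal). Later noise blurs earlier samples. View the expected final loss as a function of the current weight. However long the remaining run, this function is extremely close to one that is smooth on a scale much larger than a step. So each step affects the outcome only through a few moments of its gradient.

**Example 1** (Heuristic). Start SGD at a saddle. About $1/\eta$ gradients decide which way it falls. By the Edgeworth expansion, their skew shifts the odds by about $\eta^{1/2}$, and their $(k+1)$st cumulant by about $\eta^{(k-1)/2}$. A run of $T$ steps has time for at most about $\eta T$ such decisions. A bias $b$ in a coin shows after $b^{-2}$ tosses. So the $(k+1)$st cumulant should stay hidden until $T\approx\eta^{-k}$.

**Remark 1.** No fixed number of cumulants suffices for all polynomial times. We therefore work to order about $\log T/\log(1/\eta)$. The main obstacle is that discrete noise does not smooth functions exactly, while unstable dynamics magnify their fine structure exponentially.

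### 1.2 Background, notation, and assumptions

Weights lie in $\mathbb R^p$. Data $x_0,x_1,\dots$ are drawn i.i.d. from a distribution $\mathcal D$. They include any private coins, such as dropout masks. SGD runs

$$\theta_{t+1}=\theta_t-\eta\,g_{t,x_t}(\theta_t),\qquad g_{t,x}=\nabla l_{t,x}.$$

The loss may depend on $t$, which allows schedules. We assume $|g_{t,x}|\le1$, which rescaling or clipping achieves; the proofs never use that $g$ is a gradient. Write $G_t(\theta)$ and $C_t(\theta)$ for the mean and covariance of $g_{t,x}(\theta)$. Derivatives carry the operator norm. The letter $c$ denotes a sufficiently large absolute constant.

Fix an integer $K\ge1$, a number $\kappa\ge\max(2,K)$, and a nonempty open set $U$. The landscape is **$(\kappa,K)$-regular on $U$** if each $g_{t,x}$ is $C^{2K}$ there and, for all $t$, $x$ and $\theta\in U$,

$$\|\nabla^jg_{t,x}(\theta)\|\le\kappa^j\quad(1\le j\le2K),\qquad C_t(\theta)\succeq I/\kappa .$$

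Taking traces shows $p\le\kappa$. The *core* $V$ consists of the points whose open $1/\kappa$-ball lies in $U$. A run's *exit probability* is the chance that it is outside $V$ at some time $t\le T$.

An *observable* is a measurable $\varphi:\mathbb R^p\to[0,1]$ that is $C^{2K}$ on $U$, with $\|\nabla^j\varphi\|\le\sqrt{j!}\,\eta^{-j/2}$ there for $1\le j\le 2K$. For random weights $\theta,\theta'$, put

$$\operatorname{dist}(\theta,\theta')=\sup_\varphi|\mathbb E\varphi(\theta)-\mathbb E\varphi(\theta')| .$$

For small $\eta$, smooth bounded test losses are observables after rescaling. So is the $\mathcal N(0,\eta I)$-blur of any indicator. Hence dist dominates the total variation distance between the blurred weights.

A *surrogate* is an adapted process $\theta'_{t+1}=\theta'_t-\eta g'_t$ with $\theta'_0=\theta_0$. It need not be smooth or Markov. Writing $\mathbb E_t$ for expectation given its past, its *defects* are

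$$\Delta_{t,j}=\max_{|\alpha|=j}\big|\mathbb E_t[(g'_t)^\alpha]-\mathbb E_x[g_{t,x}(\theta'_t)^\alpha]\big| ,$$

where $\alpha$ indexes the monomials of degree $j$.

A *statistical query* of tolerance $\tau$ is a function $q$ of $x$ with values in $[-1,1]$. Its answer is any number within $\tau$ of $\mathbb E_xq(x)$ [Kearns, 1998]. As in SQ lower bounds, we count queries and not computation.

### 1.3 Related work

General SDE approximations [Li et al., 2019, 2021] carry a Grönwall factor, which confines them to $T=O(\eta^{-1}\log(1/\eta))$. Longer horizons are known under strong convexity [Feng et al., 2019, Bréhier et al., 2024], near a manifold of minima [Li et al., 2022], or for mixing diffusions at fixed temperature [Debussche and Faou, 2012, Cheng et al., 2020]. Mou et al. [2022] and Das et al. [2023] obtain polynomial time dependence without convexity for Langevin algorithms, which inject Gaussian noise. Bally and Rey [2016] obtain total variation bounds on fixed horizons when the noise has an absolutely continuous part. We assume no convexity, mixing, or density.

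Abbe and Sandon [2020] show that single-sample SGD on engineered networks emulates every efficient learner, even under polynomially small gradient noise. SQ simulation is known when batches are large relative to the gradient's precision [Abbe et al., 2021], or when each gradient is masked by noise comparable to its own size [Kasiviswanathan et al., 2011]. We show that a small learning rate can play this role, with batch size one and exact gradients.

Barzilai and Shamir [2026] prove lower bounds for unmodified SGD, also under a non-degeneracy condition, and at much larger learning rates than ours. They treat multi-index targets and need the population gradient to be small until the network aligns with the target. Our simulation assumes nothing about the target or the size of that gradient.

The intuition that later noise hides earlier samples appears in privacy amplification by iteration [Feldman et al., 2018]. Cheu and Ullman [2021] derive parity lower bounds from a related privacy constraint. Our tools are classical: Lindeberg replacement along a value function [Talay and Tubaro, 1990], approximate integration by parts [Stein, 1972], Jackson's finite-difference smoothing, and Bernstein's method of controlling a derivative by a variance. As in the Nash–Moser method, we smooth repeatedly to repair a loss of derivatives.

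## 2 Theory

### 2.1 Main results

**Theorem 1** (SGD as an SQ Algorithm). *Fix $T\ge1$ and $\delta\in(0,1)$, and let $K=\lceil20\log(T/\delta)/\log(1/\eta)\rceil$. Suppose $\eta\le\kappa^{-c}$. There is an algorithm, given the losses but neither $\mathcal D$ nor $U$, that makes at most $\kappa T(T/\delta)^{1/15}$ statistical queries of tolerance $\frac13\kappa^{-5}(\delta/T)^{4/3}$ and outputs $\theta'_T$ with the following property. Whenever the landscape is $(\kappa,K)$-regular on $U$ and SGD has exit probability $\rho$,*

$$\operatorname{dist}(\theta_T,\theta'_T)\le\rho+2\delta .$$

The horizon constrains $\eta$ only through $K$, which is logarithmic in $T$. So on analytic landscapes, one polynomially small learning rate serves for exponentially long runs.

**Theorem 2** (The Horizon of $k$ Moments). *Let $k\ge2$ and $B\ge1$, and let the landscape be $(\kappa,80k)$-regular on $\mathbb R^p$. Suppose a surrogate satisfies, for all $t$,*

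$$\mathbb E_t|g'_t|^{80k}\le B^{80k},\qquad \Delta_{t,j}\le B\,\eta^{(k+1-j)/2}\quad(1\le j\le k).$$

*Then for all $\eta\in(0,1]$ and $T\ge1$, with $c_k$ depending only on $k$,*

$$\operatorname{dist}(\theta_T,\theta'_T)\le(\kappa B)^{c_k}\sqrt{\eta^kT}.$$

The condition on defects holds in particular when the first $k$ moments match exactly.

### 2.2 Insights from the theorems

#### 2.2.1 SGD follows its SDE for $o(\eta^{-2})$ steps

**Corollary 1.** *Let the landscape be $(\kappa,160)$-regular on $\mathbb R^p$. Let $X_0=\theta_0$ and*

$$dX_s=-G_t(X_s)\,ds+\sqrt\eta\,C_t(X_s)^{1/2}dW_s\qquad(\eta t\le s<\eta(t+1)).$$

*Then $\operatorname{dist}(\theta_T,X_{\eta T})\le\kappa^c\eta\sqrt T$.*

The run may cross any number of saddles, degenerate or not.

#### 2.2.2 The next cumulant can surface after $\eta^{-k}$ steps

**Proposition 1** (GALTON). *For each $k\ge2$ there is a $\kappa$ such that, for all small $\eta$, there are two time-periodic landscapes with the following properties. Both are $(\kappa,80k)$-regular on $\mathbb R$, and their gradients have the same first $k$ moments everywhere. Yet their SGD iterates are at distance at least $1/2$ at some time*

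$$T=O_k\big(\eta^{-k}\log^{2k+3}(1/\eta)\big).$$

For $k=2$ the two landscapes share one SDE. So Corollary 1's horizon is also sharp up to logarithms.

#### 2.2.3 Hard labels look like random labels

Let $\mathcal F$ be a finite family of at least two $\pm1$-valued functions, orthonormal under the law of the input $z$. Parities on the cube are an example. Under $\mathcal D_\chi$, for $\chi\in\mathcal F$, the label is $\chi(z)$. Under $\mathcal D_0$ it is a fair coin. Take a time-independent loss and a predictor $F_\theta(z)\in[-1,1]$.

**Corollary 2.** *Let $K=\lceil4\log|\mathcal F|/\log(1/\eta)\rceil+2$ and $\eta\le\kappa^{-c}$. Suppose that under $\mathcal D_0$ the landscape is $(\kappa,K)$-regular on $U$ and SGD has exit probability $\rho$. Suppose $F$ is $C^{2K}$ on $U$ with $\|\nabla_\theta^jF_\theta(z)\|\le\kappa^j$ for $j\le2K$. Then for uniform $\chi\in\mathcal F$, SGD on $\mathcal D_\chi$ satisfies*

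$$\big|\mathbb E[\chi(z)F_{\theta_T}(z)]\big|\le2\rho+\kappa^c\,T\,|\mathcal F|^{-1/5}.$$

So non-degeneracy need only be checked on random labels.

#### 2.2.4 Steps that outrun the noise can record samples

**Proposition 2** (RECORDER). *Let the data lie in $\{\pm1\}^d$, let $p=nd$, and let $\eta\le1/(10n)$. There is a time-dependent landscape on $\mathbb R^p$ with $\|\nabla^jg\|=O_j(1)$ and $C_t\succeq(\eta/36p)^2I$ such that, for all $T\ge c\sqrt p\,\eta^{-1}\log(p/\eta)$, the weight $\theta_T$ is coordinatewise within $1/4$ of $(x_0,\dots,x_{n-1})$.*

Any learner that uses $n$ examples can be run on these weights, including Gaussian elimination for parities. No efficient SQ algorithm learns parities [Kearns, 1998, Blum et al., 1994]. So Theorem 1 does need $\eta$ to lie below some power of the smallest noise variance.

## 3 Applying the theory

### 3.1 Networks that fail on parities

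Take $z$ uniform on $\{\pm1\}^d$, noiseless labels from a uniformly random parity, and the logistic loss. Consider two networks $f_\theta$, each with $\operatorname{poly}(d)$ weights and initialized independently of the target.

**(a) Two layers, with no additive noise.** Let $f_\theta(z)=\sum_ia_ib_i\,\sigma(w_i\cdot(z,1))$. Here the signs $a_i$ are fixed, the $b_i\in\{0,1\}$ are fresh fair dropout masks, and $\sigma(s)=\frac12(s+\log(1+e^s))$ is a smooth leaky ReLU. The $w_i$ are trained from any initialization.

**(b) Constant depth, with faint additive noise.** Take a tanh network with a linear output and train all layers from polynomially bounded weights. Use weight decay $\mu$, and add an independent $\pm\varsigma$ to each gradient coordinate. Here $\mu,\varsigma\le1$ are any inverse polynomials in $d$.

**Corollary 3.** *For either network there is a constant $A$ such that the following holds. For every learning rate at most $d^{-A}$ and every $T\le2^{d/6}$, the expected probability that the network assigns to the correct label after $T$ single-sample SGD steps is $\frac12\pm2^{-\Omega(d)}$.*

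### 3.2 Conclusion

On regular landscapes, **$T$ small steps of SGD depend on about $\log T/\log(1/\eta)$ gradient moments**. Two moments suffice for $o(\eta^{-2})$ steps, so **the SDE holds without convexity**. Over longer runs the relevant moments remain few enough to estimate, so **SGD obeys SQ lower bounds**.

The theory has limits. Our exponent is large: Theorem 1 uses $c=300$, which we have not optimized. The activations must be smooth. Many networks have degenerate gradient covariance unless they are perturbed. The simulator is efficient in queries but not necessarily in time.

## Broader impacts

This work is theoretical. It may help identify tasks on which more small-step training would waste computation. Our bounds concern the dependence of weights on a distribution, and they should not be read as privacy guarantees for individuals.

## Organization of the appendices

Appendix A proves the theorems and corollaries and poses two questions. Appendix B constructs the landscapes of Propositions 1 and 2.

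## A Proofs and future topics

### A.1 Setup

In A.1–A.3, the landscape is $(\kappa,K)$-regular on $U$ and $\eta\le\kappa^{-300}$. Set

$$h=\eta^{1/10}\le\kappa^{-30},\qquad \lambda=\eta/h,\qquad m=\lceil h^{-4}\rceil,\qquad n=Km,\qquad \varepsilon=h^{K/2}=\eta^{K/20}.$$

We measure smoothness on the length scale $\lambda$ by

$$N_j(f)=\lambda^j\sup_\theta\|\nabla^jf(\theta)\| .$$

By Banach's theorem, a symmetric multilinear form on Euclidean space attains its norm on the diagonal. So it suffices to bound directional derivatives $\partial_v^jf$ for unit vectors $v$. Write $P_tf(\theta)=\mathbb E_xf(\theta-\eta g_{t,x}(\theta))$.

**A cutoff.** Convolve the uniform density on a ball of radius $1/(16K\kappa)$ with a smooth probability density supported in the same ball. Each directional derivative of the result has $L^1$ norm at most $16pK\kappa$, the ball's surface-to-volume ratio. Convolve $2K$ copies of this density with the indicator of the $1/(4\kappa)$-neighborhood of $V$, and call the result $a$. Then $0\le a\le1$, $a=1$ on $V$, and $a$ is supported within $1/(2\kappa)$ of $V$. Putting each derivative on a different copy gives $N_j(a)\le(16\kappa^3\lambda)^j\le1$ for $j\le2K$. If $U=\mathbb R^p$, then $a\equiv1$.

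**A smoother.** With $Z\sim\mathcal N(0,I_p)$, define

$$\mathcal Sf(\theta)=\sum_{i=1}^K(-1)^{i+1}\binom Ki\,\mathbb Ef(\theta+i\lambda Z).$$

Gaussian integration by parts gives

$$N_j(\mathcal Sf)\le2^K\sqrt{j!}\,N_0(f)\le(4K)^KN_0(f)\qquad(j\le2K).\tag{1}$$

The function $f-\mathcal Sf$ is the expected $K$th finite difference of $f$ with increment $\lambda Z$, up to sign. Differentiate it $j$ times. Bound $j$ of the differences trivially and the other $K-j$ by derivatives. Since $\mathbb E|Z|^q\le(p+q)^{q/2}$,

$$N_j(f-\mathcal Sf)\le2^j\,\mathbb E|Z|^{K-j}N_K(f)\le(2\kappa)^KN_K(f)\qquad(j\le K).\tag{2}$$

### A.2 A key lemma à la Stein

**Lemma 1.** *Let $X_1,\dots,X_m$ be independent and centered, with $|X_i|\le2\eta$. Suppose $Y=\sum_iX_i$ has covariance $\Sigma\succeq m\eta^2I/\kappa$. Then for bounded $C^2$ functions $F$ and unit vectors $v$,*

$$|\mathbb E\,\partial_vF(Y)|\le\frac{\sqrt\kappa}{\eta\sqrt m}\sup|F|+12\kappa\eta\sup\|\nabla^2F\| .$$

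*Proof.* Let $w=\Sigma^{-1}v$, $\Sigma_i=\operatorname{Cov}X_i$, and $H=\sup\|\nabla^2F\|$. Expand $F$ about $Y-X_i$, which is independent of $X_i$. This shows that $\mathbb E[(w\cdot X_i)F(Y)]$ is within $4|w|\eta^3H$ of $w^\top\Sigma_i\,\mathbb E\nabla F(Y-X_i)$. Replacing $Y-X_i$ by $Y$ costs at most $8|w|\eta^3H$. Summing over $i$,

$$\big|\mathbb E[(w\cdot Y)F(Y)]-\mathbb E\,\partial_vF(Y)\big|\le12m|w|\eta^3H .$$

Both $|w|$ and $\mathbb E(w\cdot Y)^2=v\cdot w$ are at most $\kappa/(m\eta^2)$. The claim follows. ∎

The exact value function $P_t\cdots P_{T-1}\varphi$ may have exponentially large derivatives. The next lemma supplies a substitute whose bounds do not depend on $T$.

**Key Lemma.** *Suppose $T\varepsilon\le1$, and let $M=2(16\kappa)^K$. Call $T,T-n,T-2n,\dots$ checkpoints. Put $a_t=a$ at checkpoints and $a_t=1$ otherwise. For each observable $\varphi$ there are $C^{2K}$ functions $\psi_t,r_t$ on $\mathbb R^p$ with*

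$$\psi_T=a\varphi,\qquad\psi_t=a_t\,(P_t\psi_{t+1}+r_t),$$

$$N_0(\psi_t)\le2,\qquad N_j(\psi_t)\le2M\ \ (j\le2K),\qquad N_j(r_t)\le\varepsilon/4\ \ (j\le K).$$

*Proof.* For $t<T$, let $\psi_t=a\,\mathcal SP_t\psi_{t+1}$ at checkpoints and $\psi_t=P_t\psi_{t+1}$ otherwise. Thus $r_t=(\mathcal S-I)P_t\psi_{t+1}$ at checkpoints and $r_t=0$ otherwise.

Steps have length at most $\eta$, so each $P_t\psi_{t+1}$ vanishes beyond distance $n\eta$ from $\operatorname{supp}a$. Also $3n\eta\le6\kappa h^6<1/(2\kappa)$. Hence a run of at most $n$ steps that starts within $2n\eta$ of $\operatorname{supp}a$ stays in a ball contained in $U$. It follows that all these functions are $C^{2K}$, and that we may use regularity whenever we estimate their derivatives.

*Step 1: derivatives nearly commute with a short run.* Let $\Phi$ be the random map given by at most $n$ consecutive steps. We claim that for $1\le j\le2K$,

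$$\lambda^j\big|\partial_v^j(f\circ\Phi)-(\partial_v^jf)\circ\Phi\big|\le h^5\sum_{i=1}^jh^{j-i}N_i(f).\tag{3}$$

Let $\gamma_q(s)$ be the position after $q$ steps from $\theta+sv$. Put

$$R_q(z)=\sum_{i=1}^{2K}\big|\partial_s^i(\gamma_q(s)-sv)\big|_{s=0}\,\frac{z^i}{i!}.$$

Faà di Bruno's formula gives $R_{q+1}(z)\le R_q(z)+\eta\,(e^{\kappa(z+R_q(z))}-1)$ for $z\ge0$. At $z_0=1/(2\kappa)$, induction yields $R_q(z_0)\le2q\eta$. Write the final polynomial as $zR(z)$. Then $R$ has nonnegative coefficients and $R(z_0)\le4n\eta\kappa$.

By Faà di Bruno's formula again, with $[z^q]$ denoting a coefficient,

$$\big|\partial_v^j(f\circ\Phi)-(\partial_v^jf)\circ\Phi\big|\le\sum_{i=1}^j\frac{j!}{i!}\sup\|\nabla^if\|\;[z^{j-i}]\big((1+R(z))^i-1\big).$$

Evaluating at $z_0$ bounds this coefficient by $(2\kappa)^{j-i}\cdot16Kn\eta\kappa$. Moreover $j!/i!\le(2K)^{j-i}$. Since $16Kn\eta\kappa\le32\kappa^3h^6\le h^5$ and $4K\kappa\lambda\le h$, we obtain (3).

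*Step 2: $m$ steps damp each derivative.* Now let $\Phi$ consist of $m$ steps, and let $Qf=\mathbb E[f\circ\Phi]$. Freeze the gradients at the starting point: $\Phi^0(\theta)=\theta-\eta\sum_tg_{t,x_t}(\theta)$. Then

$$|\Phi(\theta)-\Phi^0(\theta)|\le\kappa m^2\eta^2\le\kappa h\lambda .$$

The centered variable $\Phi^0(\theta)-\mathbb E\Phi^0(\theta)$ satisfies the hypotheses of Lemma 1. Apply that lemma to a translate of $\partial_v^{j-1}f$, and add the errors from freezing and from (3). For $1\le j<2K$,

$$N_j(Qf)\le\kappa h\,N_{j-1}(f)+13\kappa h\,N_{j+1}(f)+h^5\sum_{i=1}^jh^{j-i}N_i(f).\tag{4}$$

*Step 3: iteration.* Suppose $N_j(f_0)\le M$ for $j\le2K$. Let $f_q$ result from applying $q$ consecutive $m$-step operators, and put $\omega=16\kappa h\in[h,1]$. We claim that

$$N_j(f_q)\le M\omega^{\min(j,q)}\qquad(0\le j\le2K-q).$$

This is clear if $q=0$ or $j=0$. If it holds for $q$, then for $1\le j<2K-q$, inequality (4) gives

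$$N_j(f_{q+1})\le M\omega^{\min(j-1,q)}(14\kappa h+2Kh^5)\le M\omega^{\min(j,q+1)} .$$

In particular, after $n=Km$ steps we have $N_K(f_K)\le M\omega^K$.

*Step 4: smoothing restores the lost derivatives.* We show by backward induction that $N_0(\psi_t)\le1+(T-t)\varepsilon/4$ for all $t$, and that at checkpoints $N_j(\psi_t)\le M$ for $j\le2K$. By Leibniz's rule, multiplying by $a$ increases $\max_{j\le2K}N_j$ by a factor of at most $4^K$. This settles $t=T$, since $\lambda^j\|\nabla^j\varphi\|\le(2K)^K$ on $U$.

Going backward from a checkpoint, (3) gives $N_j(\psi_t)\le2M$ until the next one. There, Step 3 and (2) give

$$N_j(r_t)\le(2\kappa)^KM\omega^K=2(512\kappa^3h)^K\le\varepsilon/4\qquad(j\le K).$$

The operator $P_t$ and multiplication by $a$ do not increase $N_0$, so the bound on $N_0(\psi_t)$ persists. Finally, (1) gives $N_j(\psi_t)\le4^K(4K)^K\cdot2\le M$, which closes the induction. ∎

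### A.3 From value functions to moments

**Theorem 3** (Comparison). *Let a surrogate have $|g'_t|\le1$, and put $\Delta_t=\max_{1\le j<K}\Delta_{t,j}$, or $0$ if $K=1$. Let $\rho$ and $\rho'$ be the exit probabilities of SGD and of the surrogate. Then*

$$\operatorname{dist}(\theta_T,\theta'_T)\le\min(\rho,\rho')+T\varepsilon+\kappa^{5K}\sum_{t<T}\mathbb E\Delta_t .$$

*Proof.* We may assume $T\varepsilon\le1$. Fix an observable $\varphi$, and let $W'_t=\prod_{s<t}a_s(\theta'_s)\in[0,1]$. Telescoping $W'_t\psi_t(\theta'_t)$ gives

$$\mathbb E[W'_{T+1}\varphi(\theta'_T)]-\psi_0(\theta_0)=\sum_{t<T}\mathbb E\Big[W'_{t+1}\Big(\mathbb E_t\psi_{t+1}(\theta'_{t+1})-P_t\psi_{t+1}(\theta'_t)-r_t(\theta'_t)\Big)\Big].$$

In the first two terms of each summand, expand $\psi_{t+1}$ about $\theta'_t$ to degree $K-1$. The two remainders total at most $4Mh^K\le\varepsilon/2$. The polynomial parts differ by at most

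$$2M\sum_{1\le j<K}\frac{(hp)^j}{j!}\,\Delta_t\le\kappa^{5K}\Delta_t .$$

The same identity holds for SGD, with weights $W_t$, and there only $r_t$ remains. Hence

$$\big|\mathbb E[W_{T+1}\varphi(\theta_T)]-\mathbb E[W'_{T+1}\varphi(\theta'_T)]\big|\le E:=T\varepsilon+\kappa^{5K}\sum_t\mathbb E\Delta_t .$$

We have $W_{T+1}=1$ unless SGD leaves $V$, and $0\le\varphi\le1$. Therefore $\mathbb E\varphi(\theta_T)-\mathbb E\varphi(\theta'_T)\le\rho+E$. Using $1-\varphi$ gives the other sign. Exchanging the two processes replaces $\rho$ by $\rho'$. ∎

### A.4 Theorems 1 and 2

*Proof of Theorem 1.* Let $\tau$ be the stated tolerance. At step $t$, the algorithm queries $x\mapsto g_{t,x}(\theta'_t)^\alpha$ for each $1\le|\alpha|<K$. These are at most $\kappa^K$ queries, each with values in $[-1,1]$.

It then enumerates the finitely supported rational probability laws on the unit ball, and takes the first whose moments are within $2\tau$ of the answers. One exists, because the true gradient's law is within $\tau$ and can be approximated by such laws. The algorithm draws $g'_t$ from the chosen law and takes a step. Thus $\Delta_t\le3\tau$.

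The choice of $K$ gives $T\varepsilon\le\delta$ and

$$\kappa^K\le\kappa\,\eta^{-(K-1)/300}\le\kappa\,(T/\delta)^{1/15}.$$

This bounds the number of queries. It also gives $3\kappa^{5K}T\tau\le\delta$. Now apply Theorem 3. ∎

For Theorem 2, uniform derivative bounds are too crude. The value function along the run is almost a bounded martingale, so its total quadratic variation is bounded. We propagate this fact to higher derivatives.

*Proof of Theorem 2.* Let $\lesssim$ and $O(\cdot)$ hide factors of the form $(\kappa B)^{O_k(1)}$. We may assume that $T\le\eta^{-k}$ and that $\eta$ is below any prescribed power $(\kappa B)^{-O_k(1)}$, since otherwise the claim is trivial.

Apply the Key Lemma with $K=80k$ and $a\equiv1$. Put $J=40k$, so that $\varepsilon=h^J=\eta^{4k}$. Then

$$\eta^J\|\nabla^J\psi_t\|\lesssim\varepsilon,\qquad\eta^j\|\nabla^jr_t\|\le\varepsilon\quad(j\le J).$$

In this proof $|\cdot|$ is the Euclidean norm of a tensor. It is comparable to the operator norm because $p\le\kappa$.

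*Step 1: one update.* Fix $t$ and write $\theta=\theta'_t$. Define

$$A_j=\eta^j\nabla^j\psi_{t+1}(\theta),\qquad X_j=\eta^j(\nabla^j\psi_{t+1})(\theta-\eta g_{t,x}(\theta)),$$

$$Y_j=\eta^j\nabla^j\psi_t(\theta),\qquad Y_j^+=\eta^j(\nabla^j\psi_{t+1})(\theta-\eta g'_t).$$

Let

$$b_j=\varepsilon+\sum_{j\le i<J}|A_i|,\qquad\bar b_j=\sum_{i=1}^j\eta^{j-i}b_i .$$

Thus $b_j=\varepsilon$ for $j\ge J$, and $\bar b_0=0$. For $0\le j\le J-2$, Taylor's theorem gives

$$Y_j^+=\sum_{q<J-j}\frac{A_{j+q}[(-g'_t)^{\otimes q}]}{q!}+O\big(\varepsilon|g'_t|^{J-j}\big),\tag{5}$$

and likewise for $X_j$, with $g_{t,x}(\theta)$ in place of $g'_t$. In particular $|X_j|\lesssim b_j$.

Differentiate $\psi_t=P_t\psi_{t+1}+r_t$. Each chain-rule term other than the leading one contains at least one derivative of $\eta g$. So

$$|Y_j-\mathbb E_xX_j|\lesssim\eta\bar b_j+\varepsilon .$$

Hence $|Y_j|\lesssim\bar b_j$ for $j\ge1$, while $|Y_0|\le2$. Comparing the expectations of the two expansions (5), we bound the drift $D_j=|\mathbb E_tY_j^+-Y_j|$ by

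$$D_0\lesssim\sum_{q=1}^{k+1}\eta^{(k+1-q)/2}b_q,\qquad D_j\lesssim\eta\bar b_j+\sqrt\eta\,b_{j+2}+b_{j+3}\quad(j\ge1).\tag{6}$$

The second bound uses $\Delta_{t,1}\lesssim\eta$ and $\Delta_{t,2}\lesssim\sqrt\eta$, which hold because $k\ge2$.

These two defects also show that $g'_t$ has conditional covariance at least $I/(2\kappa)$. By the linear term of (5), the total conditional variance of $Y_j^+$ is at least $|A_{j+1}|^2/(4\kappa)-O(b_{j+2}^2)$. Therefore

$$\mathbb E_t|Y_j^+|^2-|Y_j|^2\ge\frac{|A_{j+1}|^2}{4\kappa}-O(b_{j+2}^2)-2|Y_j|D_j .\tag{7}$$

*Step 2: summing over time.* Let

$$\beta_j=\Big(\sum_{t<T}\mathbb Eb_j^2\Big)^{1/2},\qquad\bar\beta_j=\sum_{i=1}^j\eta^{j-i}\beta_i,\qquad D=\sum_{t<T}\mathbb ED_0 .$$

In expectation, the left side of (7) telescopes to at most $\eta^{2j}\sup|\nabla^j\varphi|^2\lesssim\eta^j$. Using $b_{j+1}=|A_{j+1}|+b_{j+2}$, (6) and Cauchy–Schwarz, we find

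$$\beta_1^2\lesssim1+\beta_2^2+D,\qquad D\lesssim\sqrt T\sum_{q=1}^{k+1}\eta^{(k+1-q)/2}\beta_q,\tag{8}$$

$$\beta_{j+1}^2\lesssim\eta^j+\beta_{j+2}^2+\bar\beta_j\big(\eta\bar\beta_j+\sqrt\eta\,\beta_{j+2}+\beta_{j+3}\big)\qquad(1\le j\le J-2).\tag{9}$$

*Step 3: closing the hierarchy.* Put $e_j=\frac12$ for $j\le k$, and $e_{j+1}=\max(\frac34e_j,\frac1{20})$ for $j\ge k$. Let $w_1=1$ and $w_{j+1}=\eta^{e_j}w_j$. Then

$$w_j=\eta^{(j-1)/2}\ \ (j\le k+1),\qquad e_{j+1}+e_{j+2}-e_j\ge\tfrac5{16}e_j\ge\tfrac1{64},\qquad w_{J+1}\ge\eta^{5k/2+3/2}.$$

For a number $R\ge1$ to be chosen, let

$$\Theta=\max_{1\le i\le J+1}\frac{\beta_i}{R^iw_i}.$$

Note that $\bar\beta_j\le J\Theta R^jw_j$. By (8),

$$D\lesssim R^{k+1}\Theta\sqrt{\eta^kT}.\tag{10}$$

There are three cases, according to the maximizing index $i$.

- Suppose $i=j+1$ with $1\le j\le J-2$. Dividing (9) by $(R^{j+1}w_{j+1})^2$ gives
$$\Theta^2\lesssim1+\Theta^2\big(R^2\eta^{1/10}+R^{-2}+\eta^{1/20}+R\,\eta^{1/64}\big),$$
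with an implied constant independent of $R$. Choose $R=(\kappa B)^{O_k(1)}$ large and then $\eta$ small. The second term is absorbed, so $\Theta\lesssim1$.
- Suppose $i=1$. Then (8) and (10) give $R^2\Theta^2\lesssim1+R^4\eta\,\Theta^2+R^{k+1}\Theta$, so $\Theta\lesssim1$.
- Suppose $i\ge J$. Then $\Theta\le\sqrt T\varepsilon/w_{J+1}\le\eta^{k-3/2}\le1$.

So $D\lesssim\sqrt{\eta^kT}$ by (10). Finally, telescoping gives $|\mathbb E\varphi(\theta'_T)-\psi_0(\theta_0)|\le D$ and $|\mathbb E\varphi(\theta_T)-\psi_0(\theta_0)|\le T\varepsilon\le\sqrt{\eta^kT}$. ∎

### A.5 Proofs of corollaries

#### A.5.1 Corollary 1

*Proof.* We may assume $\eta\le1$. The coefficients $G_t$ and $C_t^{1/2}$ are bounded by $1$ and are $\kappa^{O(1)}$-Lipschitz. Put $\theta'_t=X_{\eta t}$, so that

$$g'_t=\eta^{-1}\int_{\eta t}^{\eta(t+1)}G_t(X_s)\,ds-\eta^{-1/2}\int_{\eta t}^{\eta(t+1)}C_t^{1/2}(X_s)\,dW_s .$$

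By the Burkholder–Davis–Gundy inequality, $g'_t$ has bounded conditional moments, and $X$ moves by $O(\eta)$ in $L^2$ during the step. Freezing both integrands at $\theta'_t$ thus changes $g'_t$ by $\kappa^{O(1)}\eta$ in $L^2$. The frozen variable has mean $G_t(\theta'_t)$ and covariance $C_t(\theta'_t)$. Hence $\Delta_{t,1},\Delta_{t,2}\le\kappa^{O(1)}\eta$, and Theorem 2 applies with $k=2$. ∎

#### A.5.2 Corollary 2

*Proof.* Use the run $\theta'$ on $\mathcal D_0$ as a surrogate for the run on $\mathcal D_\chi$. It is independent of $\chi$. For a query $q(z,y)$, averaged over private coins,

$$\mathbb E_{\mathcal D_\chi}q-\mathbb E_{\mathcal D_0}q=\tfrac12\,\mathbb E\big[\chi(z)\,(q(z,1)-q(z,-1))\big].$$

By Bessel's inequality, this has mean square at most $1/|\mathcal F|$ over $\chi$. Summing over at most $\kappa^K$ monomials gives $\mathbb E\Delta_t\le(\kappa^K/|\mathcal F|)^{1/2}$, where the expectation includes $\chi$.

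Let $C_\chi$ and $C_0$ be the two gradient covariances. Put $\tilde\kappa=16\kappa^2$ and $U_\chi=\{\theta\in U:C_\chi(\theta)\succ I/(4\kappa)\}$. The $\mathcal D_\chi$ landscape is $(\tilde\kappa,K)$-regular on $U_\chi$. (If $U_\chi$ is empty, the exit probability is $1$ and Theorem 3's bound is trivial.)

The function $C_\chi$ is $4\kappa$-Lipschitz on balls in $U$. So $\theta'_t$ lies in the core of $U_\chi$ whenever it lies in $V$ and $\|C_\chi-C_0\|\le1/(2\kappa)$ at $\theta'_t$. Since $K\ge3$, that norm is at most $3\kappa\Delta_t$. By Markov's inequality, the surrogate's exit probability for $U_\chi$, averaged over $\chi$, is at most $\rho+6\kappa^2\sum_t\mathbb E\Delta_t$.

Take $c$ large enough that $\eta\le\tilde\kappa^{-300}$. Theorem 3 bounds the average distance between the two runs by

$$\rho+T|\mathcal F|^{-1/5}+\tilde\kappa^{6K}T|\mathcal F|^{-1/2},\qquad\text{where }\ \tilde\kappa^{6K}\le\tilde\kappa^{18}|\mathcal F|^{2/25}.$$

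Apply this to the observable $\frac12(1+\mathbb E_z[\chi(z)F_\theta(z)])$. For the run on $\mathcal D_0$, Bessel's inequality bounds the average correlation by $|\mathcal F|^{-1/2}$. ∎

#### A.5.3 Corollary 3

*Proof.* We check Corollary 2's hypotheses with $|\mathcal F|=2^d$, so that $K\le4d+3$. Let $F_\theta$ be $\tanh(f_\theta/2)$, averaged over any masks. The probability assigned to the correct label is then $\frac12(1+\chi F_\theta)$.

Suppose a function extends holomorphically, bounded by $H\ge1$, to the complex ball of radius $r$ about each point of $U$. Cauchy's estimates bound its $j$th derivative by $(2KH/r)^j$ for $1\le j\le2K$. So we need polynomial bounds on $H$ and $1/r$ for the gradient and for $F$, and an inverse-polynomial lower bound on the covariance under $\mathcal D_0$. Normalizing the gradient rescales $\eta$ and the covariance only polynomially.

(a) Take $U=\mathbb R^p$, so $\rho=0$. The function $\sigma'$ and the logistic loss's derivative are holomorphic and bounded on the strip $|\operatorname{Im}s|\le1$. An inverse-polynomial imaginary shift of $\theta$ keeps every preactivation, and $f_\theta$ itself, in this strip. This gives the holomorphic bounds.

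Flipping the label changes the loss's derivative in $f$ by exactly $1$. So under $\mathcal D_0$, for a direction $v=(v_i)$,

$$\operatorname{Var}(v\cdot\nabla l)\ge\tfrac14\,\mathbb E(v\cdot\nabla f)^2\ge\tfrac1{16}\sum_i\mathbb E\big[\sigma'(w_i\cdot(z,1))^2\,(v_i\cdot(z,1))^2\big]\ge\tfrac1{64}|v|^2 .$$

The second inequality uses the variance over the masks. The third uses $\sigma'\ge\frac12$.

(b) Suppose a weight's logistic-loss derivative is bounded by $H$. Then weight decay keeps the weight's magnitude below the larger of its initial magnitude and $(H+1)/\mu$. In the output layer $H=1$. In each earlier layer, $H$ is polynomial in the widths and in the bounds for later layers. Since the depth is constant, the run surely stays in a ball of radius $R=\operatorname{poly}(d)\ge1$, whatever the labels.

Let $U$ be the ball of radius $2R$, so $\rho=0$. Clipping outside $U$ does not affect the run. The holomorphic bounds hold on $U$ as in (a), and the covariance is at least $\varsigma^2I$.

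In both cases $\kappa=\operatorname{poly}(d)$, and $\kappa^cT2^{-d/5}=2^{-\Omega(d)}$. ∎

### A.6 Future topics

**Question 1.** *For standard architectures, can non-degeneracy be replaced by a condition that only forbids switching the noise off abruptly, as RECORDER does?*

**Question 2.** *GALTON is driven by a periodic schedule. Do bounded, time-independent losses have a horizon longer than $\eta^{-k}$?*

## B Artificial landscapes

Fix a smooth odd $f:\mathbb R\to\mathbb R$ with $f(\theta+1)=-f(\theta)$, with $f(\theta)=\theta$ on $[-\frac14,\frac14]$, and with $\frac14\le f\le\frac12$ on $[\frac14,\frac34]$. Under the flow of $f$, even integers repel and odd integers attract. Under the flow of $-f$, these roles are exchanged.

### B.1 GALTON

*Proof of Proposition 1.* Constants here depend only on $k$. Let $\xi^\pm$ have density proportional to $1\pm\mathrm{Leg}_{k+1}(32\xi)$ on $[-\frac1{32},\frac1{32}]$, where $\mathrm{Leg}_{k+1}$ is the Legendre polynomial. These two laws are centered. They share their first $k$ moments and differ in the next.

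Put $L=\log(1/\eta)$ and $n=\lceil(2k+4)L/\eta\rceil$. For a shift $|s|\le\frac1{32}$ chosen below, let $x_t=\xi_t^\pm+s$. Starting from $\theta_0=1$, run

$$\theta_{t+1}=\theta_t+\eta\big((-1)^{\lfloor t/2n\rfloor}f(\theta_t)+x_t\big).$$

In one dimension this is SGD on a loss. Both landscapes are regular, and their gradients share $k$ moments.

*The run performs a random walk.* For $j\ge1$, let $t_j=2nj$ and

$$Z_j=\eta\sum_{i=0}^{n-1}\Big((1-\eta)^ix_{t_j-1-i}+(1+\eta)^{-i-1}x_{t_j+i}\Big).$$

The $Z_j$ are i.i.d. Suppose $\theta$ has spent the $n$ steps before $t_j$ within $\frac14$ of an attracting integer $N$. This holds for $j=1$, since such a neighborhood is invariant while $N$ attracts. At time $t_j$, the integer $N$ starts to repel. Up to and including the first exit from its neighborhood, and for $q\le n$, the dynamics are linear:

$$\theta_{t_j+q}-N=(1+\eta)^q(Z_j+e)-u_q,\qquad|e|\le\eta^{2k+4},\quad|u_q|\le\tfrac1{16}.$$

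Here $e$ is the decayed position from time $t_j-n$, and $u_q$ comes from the terms of $Z_j$ not yet used.

If $|Z_j|\ge2\eta^{k+2}$, the exit occurs within $0.6n$ steps, on the side $\operatorname{sign}Z_j$. The weight then moves at least $3\eta/16$ per step. Within $3/\eta$ further steps it enters the neighborhood of $N+\operatorname{sign}Z_j$, and it stays there until $t_{j+1}$. So our supposition holds for $j+1$.

The density of $Z_j$ is $O(1/\eta)$. Hence, with probability $1-O(\eta)$, for every $J\le\eta^{-k}$,

$$\Big|\theta_{t_{J+1}}-1-\sum_{j\le J}\operatorname{sign}Z_j\Big|\le\tfrac14 .$$

*The two walks have different biases.* Take $s=0$ first, and call the two versions $Z^\pm$. They are weighted sums of the $\xi_t^\pm$, with positive weights $\omega_i$ satisfying $\sum_i\omega_i^q\asymp\eta^{q-1}$ for each fixed $q\ge1$. Their first $k$ cumulants agree. Their $(k+1)$st cumulants, and hence their $(k+1)$st moments, differ by $\asymp\eta^k$.

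Up to sign, this difference equals $\int(k+1)y^k(F^+-F^-)(y)\,dy$, where $F^\pm$ are the distribution functions. By Hoeffding's inequality, the range $|y|>\sqrt\eta\,L$ contributes $o(\eta^k)$. So some $|y|\le\sqrt\eta\,L$ has

$$b:=|F^+(y)-F^-(y)|\gtrsim\eta^{(k-1)/2}L^{-k-1}.$$

Choose $s=-y/\sum_i\omega_i$. The two probabilities of $Z_j>0$ now differ by $b$.

After $J=\lceil100/b^2\rceil\le\eta^{-k}$ decisions, the means of the two walks differ by $2bJ\ge20\sqrt J$. Each walk has standard deviation at most $\sqrt J$. By Chebyshev's inequality, a smooth step of unit width placed midway between the means has expectations that differ by more than $\frac12$. This step is an observable, and $T=2n(J+1)=O(\eta^{-k}L^{2k+3})$. ∎

### B.2 RECORDER

*Proof of Proposition 2.* Split the $p=nd$ coordinates into $n$ blocks. Let $u_t\in\mathbb R^p$ hold $x_t$ in block $t$ when $t<n$, and be zero otherwise. Let $\zeta_t$ be uniform on $\{\pm1\}^p$, and put $\tilde\eta=\eta/(3\sqrt p)$. With $f$ applied coordinatewise, take

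$$g_t(\theta)=-\frac{f(\theta)+u_t+\frac14\tilde\eta\,\zeta_t}{3\sqrt p},\qquad\theta_0=0 .$$

This is a gradient of norm at most $1$. The term in $\zeta_t$ gives $C_t\succeq(\eta/36p)^2I$.

Consider one coordinate, and let $s=\pm1$ be the bit written to it at time $t_0<n$. Up to its first exit from $[-\frac14,\frac14]$, the coordinate equals

$$(1+\tilde\eta)^t\Big(s\,\tilde\eta\,(1+\tilde\eta)^{-t_0-1}\mathbf 1_{t>t_0}+e_t\Big),\qquad|e_t|\le\tilde\eta/4 .$$

Since $(1+\tilde\eta)^n\le2$, it cannot exit before the bit is written. Afterward it has sign $s$ and magnitude at least $(1+\tilde\eta)^t\tilde\eta/4$. So it exits on the side $s$ within $O(\tilde\eta^{-1}\log(1/\tilde\eta))$ steps. Within $O(1/\tilde\eta)$ more steps it comes within $\frac14$ of $s$, and it stays there. ∎
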